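\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Inversion of the ADRT from noisy data]{Fast exact inversion of the ADRT of quantized images from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approximate discrete Radon transform (ADRT) of an $N\times N$ image can be inverted from one quadrant of its data, but for real-valued images this amplifies errors by more than any power of $N$. We show that the instability disappears when the pixels take values in $\{0,\dots,B-1\}$ and $B=N^{o(1)}$. An algorithm of complexity $\cO(N^2\log N)$ then recovers every image exactly from one quadrant, for all errors within an $\ell^p$ radius $N^{1/p-o(1)}$, and with high probability for white noise up to a level $N^{1/2-o(1)}$. These exponents are optimal even if all four quadrants are given. For $2\le B\le N$ and large $N$, the largest $\ell^1$ radius that one quadrant permits is $N\exp(-\Theta((\log N)^{1/3}(\log B)^{2/3}))$. The algorithm attains this order in the exponent, and also the constant as $B\to\infty$. When $B$ is any fixed power of $N$ and $N$ is large, two quadrants allow exact recovery in nearly linear time under white noise of level $N^{0.114}$. Finally, for fixed $B$ and $\mu<1/5$, Gaussian noise of level $\sqrt N\exp(-(\log N)^\mu)$ leaves only $o(1)$ bits per pixel in the full ADRT of a uniformly random image.
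\end{abstract}

\maketitle

\section{Introduction}

The approximate discrete Radon transform (ADRT) \cite{Brady,GD,Press} replaces the line integrals of the Radon transform by sums of pixel values along digital lines. Each digital line is the union of two lines of half the length. For an $N\times N$ image with $N=2^n$, all the sums are therefore obtained with $\cO(N^2\log N)$ additions. We write $\log$ for the logarithm of base two and $\ln$ for the natural logarithm. The lines with angles in $[0,\frac\pi4]$ define the \emph{single-quadrant ADRT} $R^n_n$. The \emph{full ADRT} $R^n$ applies $R^n_n$ to four rotated and reflected copies of the image.

Exact data can be inverted quickly. Rim \cite{Rim20} gave a formula of complexity $\cO(N^2\log N)$ that needs only one quadrant. Li, Otness, Ren and Rim \cite{LORR} derived a spectral decomposition of each level of the ADRT, and from it an inverse of complexity $\cO(N^2\log^2N)$. Both inverses are very sensitive to perturbations that leave the range. For one quadrant, \cite{LORR} attributes this to the limited-angle problem and does not expect that it can be controlled. The same paper names as the main goal an optimally fast inverse that works for every image size and for data outside the range, with an accuracy limited only by the transform itself.

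Two kinds of inverses are available for such data, and both use four quadrants. The first is iterative, such as the multigrid method of Press \cite{Press}, whose observed convergence rate is unproved. The second consists of the oblique inverses of Rim \cite{Rim26}. These cost $\cO(N^{5/2}\log^{3/2}N/\sigma_{\min})$ operations, where the smallest singular value $\sigma_{\min}$ of $R^n$ is measured to grow like $N^{1/4}$ for $N\le256$.

In this work we reach the goal above, up to a factor $N^{o(1)}$ in the noise, for \emph{quantized} images with $N^{o(1)}$ gray levels. Suppose that every pixel of $x$ lies in $\{0,\dots,B-1\}$, where $2\le B\le N$, and that we are given one noisy quadrant
\begin{equation}\label{eq:prob}
 b=R^n_n[x]+\nu .
\end{equation}
Rounding $b$ and applying the exact formula works only if every entry of $\nu$ is at most $\frac12$ in modulus. Our main result (Thm.~\ref{thm:main}) is an algorithm of complexity $\cO(N^2\log N)$ that returns $x$ exactly whenever, for some $1\le p\le\infty$,
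\begin{equation}\label{eq:radius}
 \|\nu\|_p\le N^{1/p}e^{-\Lambda_+},\qquad\text{where}\quad
 \Lambda_+\asymp(\log N)^{1/3}(\log B)^{2/3}.
\end{equation}
It also succeeds with probability at least $1-2N^{-2}$ under white noise of level up to $\sqrt{N/(6n)}\,e^{-\Lambda_+}$. For $B=N^{o(1)}$ the noise in each entry may thus be as large as $N^{1/2-o(1)}$, and the cost is still that of the forward transform.

Changing one pixel by $1$ changes the full ADRT by $(4N)^{1/p}$ in the $\ell^p$ norm. So for $B=N^{o(1)}$ no method improves on these noise levels by a power of $N$, whatever its cost and even with four quadrants. For $p=1$ the second factor in \eqref{eq:radius} is sharp as well. Let $d(n,B)$ be the least $\ell^1$ distance between the single-quadrant transforms of two different quantized images. We show in Thm.~\ref{thm:sharp} that $\ln(N/d(n,B))\asymp\Lambda_+$ for large $N$, and that the ratio of the two sides tends to $1$ as $B\to\infty$. In particular,
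\begin{equation}\label{eq:sharp}
 \ln\frac N{d(n,B)}\sim\Big(\frac{9\pi^2}{32}\Big)^{1/3}(\log N)^{1/3}(\ln B)^{2/3}
 \qquad\text{if } B\to\infty,\ B=N^{o(1)} .
\end{equation}

Two further results concern the other quadrants. When $B$ is a power of $N$, a second quadrant can gain a power of $N$. For any fixed $a\ge1$, $B\le N^a$ and large $N$, two quadrants allow exact recovery in $\cO(N^2\log^8N)$ operations under white noise of level $N^{0.114}$ (Thm.~\ref{thm:two}). When $B$ is fixed, a stretched exponential loss remains even with all four quadrants. Under Gaussian noise of level $\sqrt N\exp(-n^\mu)$ with $\mu<1/5$, no method recovers the pixels of a uniformly random image asymptotically better than guessing (Thm.~\ref{thm:white}).

The starting point is the formula of \cite{Rim20} with its cumulative sums left out. It turns $b$ into the $n$-th differences of the columns of $x$, using only $N$ signed data entries for each difference. Conversely, an image with the signs that appear in \cite[Sec.~3]{LRR} and \cite[Sec.~3.3]{Rim26} has its whole transform at one slope. Together these facts reduce $\ell^1$ stability to a question about polynomials with bounded coefficients.

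The tools for that question have a history, although we know of no earlier use of them for the ADRT. Rounding one symbol at a time and subtracting its effect is decision feedback equalization \cite{Salz}. Our filter bound adapts the estimates of Borwein and Erd\'elyi \cite{BE} in the form used for trace reconstruction \cite{DOS,NP}. The exponent $1/3$ arises there from the same balance, as does the passage to a linear program \cite{HMPW}. Recovery of integer signals from partial Fourier data is studied in \cite{LMT,LV}.

We do not construct a fast Moore--Penrose inverse for real-valued images, and we do not settle the conjecture of Press on fast iterative inverses. For Gaussian noise, the exponents $1/3$ and $1/5$ above do not match. The constants are not optimized, and we report no numerical experiments.

\section{Notations, preliminaries, and outline}

\subsection{Notation and preliminaries}

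Let $[m]=\{0,\dots,m-1\}$, and let $|j|$ be the number of ones in the binary expansion of an index $j$. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants. An image $x\in\RR^{N\times N}$ is extended by zero outside $[N]\times[N]$. The digital lines are described by the offsets $\delta_0(0,0)=0$ and
\begin{equation}\label{eq:delta}
 \delta_{m+1}(2s+\epsilon,\,j+2^m\epsilon')=\delta_m(s,j)+\epsilon'(s+\epsilon),
 \qquad s,j\in[2^m],\quad\epsilon,\epsilon'\in[2].
\end{equation}
The single-quadrant ADRT is
\[
 R^n_n[x](h,s)=\sum_{j\in[N]}x(h+\delta_n(s,j),j),\qquad s\in[N],\quad -s\le h<N .
\]
Data and noise are extended by zero to all $h\in\ZZ$. The full ADRT consists of the four arrays $R^n_n[T_qx]$, where the $T_q$ are the pixel permutations of \cite{LORR}. We need only $T_{\rm III}x=x$ and $(T_{\rm I}x)(i,j)=x(j,N-1-i)$ explicitly.

We identify a finitely supported sequence with a Laurent polynomial $u$. Its coefficient of $z^k$ is $[u]_k$, and $\|u\|_p$ is the $\ell^p$ norm of its coefficients. The columns of an image and the slopes of the data become
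\[
 x_j(z)=\sum_ix(i,j)z^i,\qquad b_s(z)=\sum_hb(h,s)z^h .
\]
In this notation $R^n_n$ is multiplication by the matrix
\[
 A_n(z)=\big(z^{-\delta_n(s,j)}\big)_{s,j\in[N]} .
\]
\emph{White noise of level $\sigma$} has independent entries that satisfy $\mathbb E\,e^{t\nu(h,s)}\le e^{\sigma^2t^2/2}$ for all real $t$. This includes centered Gaussian noise of variance $\sigma^2$. For such noise and any fixed vector $w\ne0$,
\begin{equation}\label{eq:tail}
 \mathbb P\big(|\langle w,\nu\rangle|>t\big)\le2\exp\big(-t^2/(2\sigma^2\|w\|_2^2)\big).
\end{equation}

\subsection{Outline}

Sec.~\ref{sec:reduce} relates one quadrant to the $n$-th difference of a single column. Sec.~\ref{sec:one} constructs the inverse, and Sec.~\ref{sec:opt} proves its optimality. Sec.~\ref{sec:two} treats larger $B$ with two quadrants. Sec.~\ref{sec:white} bounds the information in the full ADRT under Gaussian noise, and is independent of Secs.~\ref{sec:reduce}--\ref{sec:two}.

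\section{Reduction to a single column}\label{sec:reduce}

The following lemma restates the inversion formula of \cite{Rim20} without its divisions by $1-z$.

\begin{lemma}\label{lem:W}
There is an $N\times N$ matrix $W_n(z)$, all of whose entries have the form $\pm z^k$ with $k\in[N]$, such that
\[
 W_nA_n=A_nW_n=(1-z)^n\Id,\qquad W_n(j,0)=(-z)^{|j|}.
\]
It can be applied to a data array with $\cO(N^2\log N)$ additions.
\end{lemma}

\begin{proof}
Consider $2^{m+1}$ columns. Let $u$ and $v$ be the results of applying $A_m$ to the left and right halves, and let $g$ be the result of applying $A_{m+1}$ to the whole. By \eqref{eq:delta}, $g_{2s}=u_s+z^{-s}v_s$ and $g_{2s+1}=u_s+z^{-s-1}v_s$. Hence
\begin{equation}\label{eq:level}
 (1-z)u_s=g_{2s}-zg_{2s+1},\qquad (1-z)v_s=z^{s+1}(g_{2s+1}-g_{2s}).
\end{equation}
Put $W_0=1$. Let $W_{m+1}$ form the two right-hand sides of \eqref{eq:level} and apply $W_m$ to each. By induction $W_nA_n=(1-z)^n\Id$. The matrices are square, so the other identity follows.

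The entries of $W_{m+1}$ in rows $j,j+2^m$ and columns $2s,2s+1$ are
\[
 W_m(j,s)\begin{bmatrix}1&-z\\-z^{s+1}&z^{s+1}\end{bmatrix}.
\]
This gives both statements about the entries. Each of the $n$ levels forms $N$ differences of sequences of length $\cO(N)$.
\end{proof}

\begin{corollary}\label{cor:ghost}
\textup{(a)} Every image satisfies $\|(1-z)^nx_j\|_1\le\|R^n_n[x]\|_1$ for all $j\in[N]$.

\textup{(b)} Let $u$ be a polynomial of degree less than $N-n$. The transform $R^n_n[x]$ of the image with columns $x_j=(-z)^{|j|}u$ equals $(1-z)^nu$ at slope $0$ and vanishes at all other slopes.
\end{corollary}

\begin{proof}
Part (a) is row $j$ of the identity for $W_nA_n$, with the triangle inequality. Part (b) is column $0$ of the identity for $A_nW_n$.
\end{proof}

Part (b) shows how unstable one quadrant is for real-valued images. Take $k=\lfloor(N-1)/n\rfloor$ and $u=(1+z+\dots+z^{k-1})^n$. Then $\|(1-z)^nu\|_1=N$ and $\|u\|_\infty\ge k^n/N$. After scaling, we obtain two images with values in $[0,1]$ that differ by $1$ in some pixel, and whose transforms are at $\ell^1$ distance at most
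\[
 N^2k^{-n}=N^{-\log N+\log\log N+\cO(1)} .
\]

\section{Inversion from a single quadrant}\label{sec:one}

Throughout Secs.~\ref{sec:one} and \ref{sec:opt} we assume $2\le B\le N$. By Lem.~\ref{lem:W} it remains to recover a column from its noisy $n$-th difference. The multiplier $|1-z|^n$ is tiny near $z=1$ but equals $N$ at $z=-1$. We will show that a short arc around $z=-1$ carries enough information to determine $B$ gray levels.

\subsection{The noise exponent}

Write $\ln_+t=\max(\ln t,0)$. For $\lambda\ge\frac12$ put
\[
 \cI(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln_+\big(\lambda|1-e^{\iu\theta}|\big)\,d\theta .
\]
For $\beta\ge0$ define $\varphi(\beta)=\ln(2\lambda)-\beta$, where $\lambda$ solves $\cI(\lambda)=\beta$. Finally, let
\begin{equation}\label{eq:Lambda}
\begin{gathered}
 \tau=\ln B+\ln(4+\ln B)+8,\\
 \Lambda=n\,\varphi\Big(\frac{\ln B}n\Big),\qquad
 \Lambda_+=n\,\varphi\Big(\frac\tau n\Big)+\tau-\ln B .
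\end{gathered}
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is concave and increasing, with $\varphi(0)=0$ and $\varphi\le\ln2$. With $c_0=(9\pi^2/32)^{1/3}$ we have $\varphi(\beta)\ge c_0\beta^{2/3}-\beta$, and $\varphi(\beta)\sim c_0\beta^{2/3}$ as $\beta\to0$. Moreover, for an absolute constant $C$,
\[
 \Lambda\asymp n^{1/3}(\ln B)^{2/3},\qquad
 \Lambda\le\Lambda_+\le\Big(1+C\,\frac{\ln(4+\ln B)}{\ln B}\Big)\Lambda .
\]
\end{lemma}

\begin{proof}
With $v=\ln(2\lambda)$,
\[
 \cI=\frac1{2\pi}\int_{-\pi}^\pi\max\big(v+\ln\cos(t/2),\,0\big)\,dt .
\]
This function of $v$ is convex, vanishes at $0$, and has derivative in $(0,1)$ for $v>0$. It is at least $v-\ln2$, because $\ln\cos(t/2)$ has mean $-\ln2$. The first sentence of the lemma follows.

Replace $\ln\cos(t/2)$ by its upper bound $-t^2/8$ and integrate over $\RR$. This gives $\cI\le\frac{4\sqrt2}{3\pi}v^{3/2}$, with asymptotic equality as $v\to0$, which proves the second sentence.

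Since $(\ln B)/n\le\ln2$, we obtain the order of $\Lambda$, and in particular $\ln B=\cO(\Lambda)$. Concavity gives $n\varphi(\tau/n)\le(\tau/\ln B)\Lambda$, and the bound for $\Lambda_+$ follows.
\end{proof}

\subsection{The filter}

For $F\in\RR^K$ and a Laurent polynomial $u$, write $\langle F,u\rangle=\sum_{k\in[K]}F_k[u]_k$.

\begin{lemma}\label{lem:filter}
There are $K=\cO(n^2)$ and $F,H\in\RR^K$ such that every real polynomial $u$ satisfies
\begin{equation}\label{eq:filter}
 [u]_0=\langle F,(1-z)^nu\rangle+\langle H,u\rangle ,
\end{equation}
and such that $\|H\|_1\le1/(8B)$ and $\|F\|_1\le e^{\Lambda_+}/(4N)$. They can be computed in time polynomial in $n$.
\end{lemma}

\begin{proof}
Choose $\lambda$ with $n\cI(\lambda)=\tau$, so that $\lambda^n=Be^{\Lambda_+}/N$. Put $r=e^{-1/n}$ and $\|u\|_*=\max_kr^k|[u]_k|$. For a polynomial $u$ let
\[
 y=(1-z)^nu,\qquad S=\max\big(\|u\|_*,\,2\lambda^n\|y\|_*\big).
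\]
For $|z|<1$ we have $|u(rz)|\le\|u\|_*/(1-|z|)$, and likewise for $y$. Also
\[
 |1-rz|^2-r|1-z|^2=(1-r)(1-r|z|^2)\ge0,
\]
so that $|1-rz|^n\ge\frac12|1-z|^n$. Therefore
\begin{equation}\label{eq:point}
 |u(rz)|\le\frac{S}{(1-|z|)\,\max(1,\lambda|1-z|)^n}.
\end{equation}

We use this bound on the circle $z=-\kappa+(1-\kappa)\zeta$, where $|\zeta|=1$ and $\kappa=1/(4+\ln B)$. On this circle,
\[
 1-|z|^2=\kappa(1-\kappa)|1+\zeta|^2,\qquad
 |1-z|^2=4\kappa^2+(1-\kappa^2)|1-\zeta|^2 .
\]
Hence $1-|z|\ge\frac\kappa3|1+\zeta|^2$ and $|1-z|\ge|1-\zeta|$. The point $z=0$ corresponds to $\zeta_0=\kappa/(1-\kappa)$. The Poisson kernel at $\zeta_0$ is at least $1-2\kappa$, and it integrates $\ln|1+\zeta|$ to $\ln(1+\zeta_0)>0$. Since $\ln|u(rz)|$ is subharmonic in $\zeta$, \eqref{eq:point} yields
\[
 \ln|[u]_0|\le\ln S+\ln(3/\kappa)-(1-2\kappa)\tau .
\]
From $\ln(4+\ln B)\le1.4+\frac14\ln B$ we get $2\kappa\tau\le4.7$. Thus
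\[
 |[u]_0|\le3e^{-3.3}S/B\le S/(8B).
\]

Let $K=\lceil n\ln(2N\lambda^n)\rceil$. We have $\ln(2\lambda)\le\ln2+\tau/n$ and $\tau=\cO(n)$, so $K=\cO(n^2)$. For $k\ge K$,
\[
 2\lambda^nr^k|[y]_k|\le2\lambda^nr^KN\|u\|_\infty\le\|u\|_\infty .
\]
Every $u$ of degree less than $K$ therefore satisfies
\[
 |[u]_0|\le\frac1{8B}\max\Big(\max_{k\in[K]}|[u]_k|,\ 2\lambda^n\max_{k\in[K]}|[y]_k|\Big).
\]
The maximum on the right is a norm on $\RR^K\times\RR^K$. By the Hahn--Banach theorem, there are $F,H$ with
\[
 \|H\|_1+\|F\|_1/(2\lambda^n)\le1/(8B)
\]
for which \eqref{eq:filter} holds in degree less than $K$. Both sides of \eqref{eq:filter} depend only on the first $K$ coefficients of $u$, so it holds in every degree. The norm bounds follow.

To compute the filters, minimize $\|F\|_1$ subject to \eqref{eq:filter} and $\|H\|_1\le1/(8B)$. This is a linear program with $\cO(n^2)$ variables and constraints, whose coefficients have $\cO(n)$ bits.
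\end{proof}

\subsection{The inverse}

\begin{definition}[Feedback inverse]\label{def:alg}
Let $F$ be as in Lem.~\ref{lem:filter}, and put $c_l=\langle F,z^{-l}(1-z)^n\rangle$ for $l=1,\dots,n$. Given single-quadrant data $b$, compute $y=W_nb$. For each column $j$, and for $i=0,1,\dots,N-1$ in turn, let $\hat x(i,j)$ be the integer nearest to
\begin{equation}\label{eq:alg}
 \langle F,z^{-i}y_j\rangle-\sum_{l=1}^nc_l\,\hat x(i-l,j),
\end{equation}
where $\hat x(i,j)=0$ for $i<0$.
\end{definition}

\begin{theorem}[Exact inversion from one noisy quadrant]\label{thm:main}
Let $2\le B\le N$, $x\in[B]^{N\times N}$ and $b=R^n_n[x]+\nu$. The feedback inverse $\hat x$ is computed in $\cO(N^2\log N)$ arithmetic operations, and the following hold.
\begin{itemize}
\item[(a)] If $\|\nu\|_p\le N^{1/p}e^{-\Lambda_+}$ for some $1\le p\le\infty$, then $\hat x=x$.
\item[(b)] If $\nu$ is white noise of level $\sigma\le\sqrt{N/(6n)}\,e^{-\Lambda_+}$, then $\hat x=x$ with probability at least $1-2N^{-2}$.
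\end{itemize}
\end{theorem}

\begin{proof}
The array $y$ costs $\cO(N^2\log N)$ operations by Lem.~\ref{lem:W}. For each column, the first terms of \eqref{eq:alg} form a convolution, which the FFT evaluates in $\cO(N\log N)$ operations. The second term costs $\cO(n)$ per pixel.

We have $y_j=(1-z)^nx_j+(W_n\nu)_j$. Suppose that the pixels before $(i,j)$ in column $j$ are correct, and put $u=\sum_{k\ge0}x(i+k,j)z^k$. For $l>n$ the Laurent polynomial $z^{-l}(1-z)^n$ has only negative powers. So the sum in \eqref{eq:alg} removes the contribution of all earlier pixels, and by \eqref{eq:filter} the number \eqref{eq:alg} equals
\[
 x(i,j)-\langle H,u\rangle+\langle F,z^{-i}(W_n\nu)_j\rangle .
\]
The second term is at most $\frac18$ in modulus. The third is a linear functional $\langle w_{ij},\nu\rangle$ that does not depend on $x$. Each entry of $W_n$ is a signed monomial, so at each of the $N$ slopes $w_{ij}$ is a shifted copy of $\pm F$. With $1/p+1/p'=1$ this gives
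\begin{equation}\label{eq:w}
 \|w_{ij}\|_{p'}\le N^{1/p'}\|F\|_1\le\tfrac14N^{-1/p}e^{\Lambda_+}.
\end{equation}
By induction on $i$, we have $\hat x=x$ provided that $|\langle w_{ij},\nu\rangle|\le\frac14$ for all $i,j$.

In case (a) this follows from H\"older's inequality. In case (b), \eqref{eq:tail} and \eqref{eq:w} bound the probability of failure by $2N^2e^{-3n}\le2N^{-2}$.
\end{proof}

Rounding errors do not accumulate in this algorithm, because the values fed back are exact integers. In case (a) all numbers that occur are bounded by a fixed power of $N$, and the proof leaves a margin of $\frac18$. Fixed-point arithmetic with $\cO(\log N)$ bits is therefore enough. The proof also applies to any known set of gray levels in $[0,B]$ that are at least $1$ apart, if \eqref{eq:alg} is rounded to the nearest level.

Part (a) solves the constrained problem
\[
 \min_{x\in[B]^{N\times N}}\|R^n_n[x]-b\|_p
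\]
whenever the minimum is at most $N^{1/p}e^{-\Lambda_+}$. Indeed, the theorem applies to every minimizer, so the minimizer is unique and equals $\hat x$.

\section{Optimality of the single-quadrant inverse}\label{sec:opt}

Each pixel lies on $N$ lines of each quadrant. Two images that differ by $1$ in a single pixel therefore have full transforms at $\ell^p$ distance $(4N)^{1/p}$. No method can correct all errors of half that norm. Under Gaussian noise with $\sigma\ge\sqrt N$, every method fails on one of the two images with probability more than $0.15$. For $B=N^{o(1)}$ we have $e^{\Lambda_+}=N^{o(1)}$, so the powers of $N$ in Thm.~\ref{thm:main} are optimal.

We now determine the subpolynomial factor for $p=1$. Define
\[
 d(n,B)=\min\big\{\|R^n_n[x]-R^n_n[x']\|_1 : x,x'\in[B]^{N\times N},\ x\ne x'\big\}.
\]
All errors up to a given $\ell^1$ norm can be corrected, at some cost, exactly when that norm is less than $d(n,B)/2$.

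\begin{lemma}\label{lem:pigeon}
For $n\ge8$ there is a nonzero polynomial $u$ of degree less than $N-n$, with integer coefficients of modulus less than $B$, such that
\[
 \|(1-z)^nu\|_1\le184\,n^3Ne^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $L=4n^2\le N$. Choose $\lambda$ with $\cI(\lambda)=\beta$, where $\beta=(1-\frac1n)(\ln B)/n$, and put $\rho=2BL\lambda^{-n}$.

There are $B^{L-n}$ polynomials $X$ of degree less than $L-n$ with coefficients in $[B]$. Let $Y=(1-z)^nX$. For each $L$-th root of unity $\zeta$, record $\re Y(\zeta)$ if $\im\zeta\ge0$, and $\im Y(\zeta)$ otherwise. The recorded number has modulus at most $BL|1-\zeta|^n$. Its range can thus be divided into at most $\max(1,\lambda|1-\zeta|)^n$ intervals of length at most $2\rho$.

The function $\ln_+(\lambda|1-e^{\iu\theta}|)$ is monotone on either side of $\theta=\pi$. Comparing its sum with its integral, the logarithm of the number of cells is at most
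\[
 nL\,\cI(\lambda)+n\ln(2\lambda)\le(L-4n)\ln B+(n+1)\ln B<(L-n)\ln B .
\]
Hence two polynomials $X\ne X'$ fall in the same cell. Put $u=X-X'$. The real polynomial $(1-z)^nu$ has degree less than $L$, and its modulus is at most $2\sqrt2\rho$ at every $L$-th root of unity. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
 \|(1-z)^nu\|_1\le2\sqrt{2L}\,\rho\le46n^3B\lambda^{-n}
 =46n^3NB^{1/n}e^{-n\varphi(\beta)} .
\]
Finally $B^{1/n}\le2$, and concavity gives $n\varphi(\beta)\ge(1-\frac1n)\Lambda\ge\Lambda-\ln2$.
\end{proof}

\begin{theorem}[Sharp $\ell^1$ threshold for one quadrant]\label{thm:sharp}
For $n\ge8$ and $2\le B\le N$,
\begin{equation}\label{eq:d}
 2Ne^{-\Lambda_+}<d(n,B)\le184\,n^3Ne^{-\Lambda}.
\end{equation}
Consequently $\ln(N/d(n,B))\asymp n^{1/3}(\ln B)^{2/3}$ for all large $n$, uniformly in $B$. As $B\to\infty$,
\[
 \ln\big(N/d(n,B)\big)\sim\Lambda\sim\Lambda_+ .
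\]
\end{theorem}

\begin{proof}
For the lower bound, apply Thm.~\ref{thm:main}(a) to the midpoint of two transforms. For the upper bound, insert the polynomial of Lem.~\ref{lem:pigeon} into Cor.~\ref{cor:ghost}(b). The resulting image is nonzero, and its positive and negative parts belong to $[B]^{N\times N}$. The remaining statements follow from Lem.~\ref{lem:phi}, since $\log n=o(\Lambda)$.
\end{proof}

Together with $\varphi(\beta)\sim c_0\beta^{2/3}$, this proves \eqref{eq:sharp}. If $B=N^{a+o(1)}$ with $0<a\le1$, the theorem gives the exact exponent
\[
 d(n,B)=N^{1-\varphi(a\ln2)/\ln2+o(1)} .
\]
For example, Lem.~\ref{lem:phi} gives $\varphi(\ln2)>0.405$, so $d(n,N)\le N^{0.42}$ for large $N$.

\section{Inversion from two quadrants}\label{sec:two}

For large $B$, the bound on the pixels says little about the low frequencies of a column. A quadrant of the other orientation supplies differences along the rows, and these can take its place. We use the half-plane factorization of Helson and Lowdenslager \cite{HL}. The exponent that results is
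\[
 \chi=\frac1{\ln2}\int_{|z_1|=|z_2|=1}\ln\max\big(|1-z_1|,|1-z_2|\big)
 =\frac{7\zeta(3)}{2\pi^2\ln2}=0.6149\ldots,
\]
where the integral is the mean over the torus. The integral equals $\int_0^12t\ln(2\sin\frac{\pi t}2)\,dt$, and its value follows from the series $\ln(2\sin\frac{\pi t}2)=-\sum_{k\ge1}k^{-1}\cos k\pi t$. It is Smyth's Mahler measure of $1+z_1+z_2+z_3$ \cite{Smyth}.

\begin{theorem}[Exact inversion from two noisy quadrants]\label{thm:two}
Fix $a\ge1$. There is $c>0$ such that the following holds for all large $N$ and all $B\le N^a$. With $\cO(n^8)$ precomputed coefficients and $\cO(N^2n^8)$ operations, every $x\in[B]^{N\times N}$ is recovered exactly from quadrants \textup{I} and \textup{III} with error $\nu$,
\begin{itemize}
\item[(a)] whenever $\|\nu\|_p\le c\,n^{-4}N^{\chi-1+1/p}$ for some $1\le p\le\infty$;
\item[(b)] with probability at least $1-2N^{-2}$, if $\nu$ is white noise of level at most $c\,n^{-9/2}N^{\chi-1/2}$.
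\end{itemize}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $a$. Write $x=\sum x(i,j)z_1^iz_2^j$. The columns of $T_{\rm I}x$ are the rows of $x$ read backwards. Apply $W_n$ to both quadrants, and reflect, shift and adjust the sign of the result for quadrant I. We obtain
\[
 y_l=(1-z_l)^nx+\nu_l,\qquad l=1,2,
\]
where each coefficient of $\nu_l$ is a signed sum of at most $N$ distinct entries of $\nu$.

Order $\ZZ^2$ lexicographically. On the torus, put
\[
 S=|1-z_1|^{2n}+|1-z_2|^{2n}+N^{-2a},\qquad \ln S=2\ln M+g+\bar g,
\]
where $M$ is a positive constant and $g$ contains the Fourier modes with index $k>0$. Then $M\ge N^\chi$. The function $Q=e^g$ satisfies $S=M^2|Q|^2$, and $Q-1$ contains only modes with $k>0$. Define
\[
 F_l=\frac{(1-\bar z_l)^n}{M^2\bar Q},\qquad H=\frac{N^{-2a}}{M^2\bar Q}.
\]
All these functions have real Fourier coefficients, and
\[
 F_1(1-z_1)^n+F_2(1-z_2)^n+H=Q,\qquad |F_l|\le N^{-\chi},\qquad |H|\le N^{-a-\chi}.
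\]
It follows that
\begin{equation}\label{eq:two}
 F_1y_1+F_2y_2-(Q-1)x=x-Hx+F_1\nu_1+F_2\nu_2 .
\end{equation}

Next we show that the filters are short. With $z_l=e^{\iu\theta_l}$, we have
\[
 S=w(\theta_1)^n+w(\theta_2)^n+\eta^n,\qquad w(\theta)=2-2\cos\theta,\quad\eta=4^{-a}.
\]
Let $|\im\theta|\le\rho=c'/n$ with $c'$ small. Then $w(\theta)$ is within $4\rho$ of the nonnegative real axis. So either $|w|\le\eta/2$ or $|\arg w|\le1/n$, and in both cases $\re w^n\ge-2^{-n}\eta^n$. Hence $\re S\ge\eta^n/2$, and $\ln S$ is analytic and $\cO(n)$ for $|\im\theta_l|\le\rho$.

The Fourier coefficients of $\ln S$ are therefore $\cO(ne^{-\rho\|k\|_1})$. Thus $g$ and $\bar g$ extend analytically to $|\im\theta_l|\le\rho/2$, where they are $\cO(n^3)$. It follows that the coefficients of $Q,F_l,H$ are at most $\exp(\cO(n^3)-\rho\|k\|_1/2)$ in modulus. Outside a square of side $\cO(n^4)$, their moduli sum to at most $N^{-a-3}$. Applying the Cauchy--Schwarz inequality and Parseval's identity inside the square gives
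\[
 \|F_l\|_1=\cO(n^4N^{-\chi}),\qquad \|H\|_1=\cO(n^4N^{-a-\chi}).
\]

Truncate $F_1,F_2,Q$ to this square. The coefficient of $(Q-1)x$ at a pixel involves only earlier pixels. So we can evaluate the left side of \eqref{eq:two} pixel by pixel and round it, at a cost of $\cO(n^8)$ per pixel. If the earlier pixels are correct, the number to be rounded is
\[
 x(i,j)+o(1)+\langle w_{ij},\nu\rangle,\qquad \|w_{ij}\|_{p'}=\cO(n^4N^{-\chi+1/p'}).
\]
Here $o(1)$ accounts for $Hx$ and for the truncation of the noise-free terms. We conclude as in Thm.~\ref{thm:main}.
\end{proof}

For $B=N$, two quadrants thus correct all errors of $\ell^1$ norm $N^{0.61}$, whereas one quadrant cannot correct all errors of norm $N^{0.42}$, if $N$ is large.

\section{White noise and the full ADRT}\label{sec:white}

At $z=-1$ the matrix $N^{-1/2}A_n$ is unitary. One might hope that, with four quadrants, enough other frequencies behave similarly to tolerate noise of level $\sqrt N/\mathrm{polylog}\,N$. We show that this is false. The proof follows a log-determinant through the levels of the transform.

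\subsection{Gram matrices at one frequency}

Fix $z=e^{\iu\theta}$. Put $V_m=2^{-m/2}A_m(z)$ and $G_m=V_m^*V_m$, so that $G_m$ has unit diagonal. Induction on $L$ in \eqref{eq:delta} gives
\[
 \delta_{m+L}(2^Ls+s',\,j+2^m\ell)=\delta_m(s,j)+s\ell+\delta_L(s',\ell)
\]
for $s,j\in[2^m]$ and $s',\ell\in[2^L]$. With $D=\diag(z^s)_{s\in[2^m]}$, the matrix $G_{m+L}$ therefore consists of the blocks
\begin{equation}\label{eq:blocks}
 G_L(\ell,\ell')\,V_m^*D^{\ell-\ell'}V_m,\qquad\ell,\ell'\in[2^L].
\end{equation}
A recursion for such twisted Gram matrices is also used in \cite{Rim26}. For $t\ge0$ define
\[
 k_L(t)=2^{-L}\sum_{0\le\ell<2^L-t}|G_L(\ell,\ell+t)| .
\]

\begin{lemma}\label{lem:offdiag}
For $r\ge0$ and $0\le t\le2^r$,
\[
 k_{r+1}(t)\ge2^{-r-1}\,\big|\cos(\theta/2)\sin(t\theta/2)\big| .
\]
\end{lemma}

\begin{proof}
The entry $(j,j')$ of $V_1^*D^tV_1$ has modulus $|\cos((t+j-j')\theta/2)|$. So \eqref{eq:blocks} with $m=1$ gives
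\begin{align*}
 k_{L+1}(2t)&=|\cos(t\theta/2)|\,k_L(t),\\
 k_{L+1}(2t+1)&=\tfrac12|\cos((t+1)\theta/2)|\,k_L(t)+\tfrac12|\cos(t\theta/2)|\,k_L(t+1).
\end{align*}
The claim holds for $r=0$, because $k_1(1)=\frac12|\cos(\theta/2)|$. It passes from $r$ to $r+1$ by the double angle formula for even arguments. For odd arguments, use the addition formula for the sine and the triangle inequality.
\end{proof}

\subsection{Decay of the determinant}

Let $n\ge4$ and $\gamma\ge1$. Define
\begin{gather*}
 \Gamma=\ln(\gamma n),\qquad \Psi_m(\theta)=2^{-m}\ln\det(\Id+\gamma G_m),\\
 \omega_M(\theta)=|\cos(\theta/2)|\min_{0<t<M}|\sin(t\theta/2)| .
\end{gather*}

\begin{lemma}\label{lem:decay}
The sequence $\Psi_m$ is nonincreasing, and $\Psi_0\le\Gamma$. Let $M=2^r$ with $2\le M\le n$. If $\Psi_m\ge3\Gamma/M$, then
\[
 \Psi_{m+r+1}\le\Big(1-\frac{\omega_M^2}{24M^2\Gamma}\Big)\Psi_m .
\]
\end{lemma}

\begin{proof}
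We have $\Psi_0=\ln(1+\gamma)\le\Gamma$. Put $U=\sqrt\gamma\,V_m(\Id+\gamma G_m)^{-1/2}$, so that $\|U\|\le1$. Multiply each block of $\Id+\gamma G_{m+L}$ on both sides by $(\Id+\gamma G_m)^{-1/2}$. By \eqref{eq:blocks},
\begin{equation}\label{eq:Z}
 \Psi_{m+L}-\Psi_m=2^{-m-L}\ln\det(\Id+Z),
\end{equation}
where $Z$ has zero diagonal blocks and off-diagonal blocks $G_L(\ell,\ell')U^*D^{\ell-\ell'}U$. The matrix $\Id+Z$ is positive definite and $\tr Z=0$, so \eqref{eq:Z} is nonpositive.

Now take $L=r+1$ and $\eta=\omega_M/(4M)$. Let $X$ have the blocks
\[
 \eta\,\frac{G_L(\ell,\ell')}{|G_L(\ell,\ell')|}\,U^*D^{\ell-\ell'}U
 \qquad\text{if }0<|\ell-\ell'|<M\text{ and }G_L(\ell,\ell')\ne0,
\]
and zero blocks elsewhere. It is Hermitian, with $\|X\|\le2M\eta\le\frac12$. The product $(\Id-X)(\Id+Z)$ has positive eigenvalues. Apply $\ln t\le t-1$ to them, and apply $-\ln(1-t)\le t+t^2$ to the eigenvalues of $X$. This gives
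\[
 \ln\det(\Id+Z)\le-\tr XZ+\tr X^2 .
\]
Let $Y=UU^*$ and $f(t)=2^{-m}\tr(YD^tYD^{-t})$. The function $f$ is even and nonnegative. Evaluating the traces block by block, and using $k_L(t)\ge2\eta$ for $0<t<M$ from Lem.~\ref{lem:offdiag}, we obtain
\begin{equation}\label{eq:dec}
 \Psi_m-\Psi_{m+L}\ge\sum_{0<|t|<M}\big(\eta k_L(|t|)-\eta^2\big)f(t)
 \ge\eta^2\sum_{0<|t|<M}f(t).
\end{equation}

The last sum is bounded below by the usual recurrence argument. Put $\alpha=2^{-m}\tr Y$ and $P=\sum_{t\in[M]}D^tYD^{-t}$. By the Cauchy--Schwarz inequality,
\[
 M^2\alpha^2\le2^{-m}\tr P^2\le M\sum_{|t|<M}f(t).
\]
Also $f(0)\le\alpha$. So the last sum in \eqref{eq:dec} is at least $\alpha$ whenever $\alpha\ge2/M$.

It remains to compare $\alpha$ with $\Psi_m$. For $v\ge0$ and $T>0$ we have $\ln(1+v)\le v$ and $\ln(1+v)\le\ln T+(1+v)/T-1$. Averaging these with weights $1/(1+v)$ and $v/(1+v)$ gives
\[
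 \ln(1+v)\le\frac v{1+v}\ln T+\frac vT .
\]
Take $T=\gamma n$, and average over the eigenvalues $v$ of $\gamma G_m$, whose mean is $\gamma$. The result is
\[
 \Psi_m\le\alpha\Gamma+1/n\le\alpha\Gamma+\Gamma/M .
\]
If $\Psi_m\ge3\Gamma/M$, then $\alpha\ge2\Psi_m/(3\Gamma)\ge2/M$. Now \eqref{eq:dec} gives the claim.
\end{proof}

\subsection{The information bound}

We write $I(x;b)$ for mutual information in nats, and use its standard properties \cite{CT}.

\begin{theorem}[Limit of the full ADRT under Gaussian noise]\label{thm:white}
Let $n\ge4$, $B\ge2$ and $0<\sigma\le B\sqrt N$. Let $x$ be uniform on $[B]^{N\times N}$, and let $b=R^n[x]+\nu$, where the entries of $\nu$ are centered Gaussians of variance $\sigma^2$, independent of each other and of $x$. With $\Gamma=\ln(nB^2N/\sigma^2)$ and an absolute constant $C$,
\begin{equation}\label{eq:info}
 I(x;b)\le CN^2\,\Gamma^{5/4}n^{-1/4}\log^{3/2}n .
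\end{equation}
Consequently, fix $B$ and $0<\mu<1/5$. For any $\sigma\ge\sqrt N\exp(-n^\mu)$ we have $I(x;b)=o(N^2)$, and every method recovers an expected fraction of at most $1/B+o(1)$ of the pixels.
\end{theorem}

\begin{proof}
Put $\gamma=B^2N/\sigma^2$. The four quadrants of $b$ are independent given $x$, and the covariance of $x$ is at most $B^2\Id$. The Gaussian maximum entropy bound therefore gives
\[
 I(x;b)\le2\ln\det\big(\Id+B^2\sigma^{-2}R^{n\top}_nR^n_n\big).
\]
Each slope of $R^n_n[x]$ is supported on fewer than $2N$ consecutive heights. Fix $\theta_0$, and apply Parseval's identity at the $2N$ frequencies $\theta_k=\theta_0+\pi k/N$. It shows that $R^{n\top}_nR^n_n$ is the compression of $\bigoplus_kNG_n(\theta_k)$ by an isometry. So the log-determinant above is at most $N\sum_k\Psi_n(\theta_k)$. Averaging over $\theta_0$, we get
\begin{equation}\label{eq:avg}
 I(x;b)\le4N^2\cdot\frac1{2\pi}\int_{-\pi}^\pi\Psi_n(\theta)\,d\theta .
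\end{equation}

Let $\varepsilon=10\sqrt{\Gamma/n}\,\log n$. For $M=2^r$ with $2\le M\le n$, let $\Theta_M$ be the set where $\omega_M<M\varepsilon$. We claim that $\Psi_n\le3\Gamma/M$ outside $\Theta_M$. Otherwise Lem.~\ref{lem:decay} applies $\lfloor n/(r+1)\rfloor\ge n/(4\log n)$ times, and gives the contradiction
\[
 \Psi_n\le\Gamma\exp\Big(-\frac{n\varepsilon^2}{96\,\Gamma\log n}\Big)\le\frac\Gamma M .
\]
For each $\theta$, use the largest such $M$ with $\theta\notin\Theta_M$, or the bound $\Psi_n\le\Gamma$ if there is none. This yields
\[
 \Psi_n\le\frac{6\Gamma}n+\sum_M\frac{6\Gamma}M\,\mathbf 1_{\Theta_M}.
\]
On $\Theta_M$, either $|\cos(\theta/2)|<M\sqrt\varepsilon$, or $|\sin(t\theta/2)|<\sqrt\varepsilon$ for some $0<t<M$. So $\Theta_M$ has normalized measure at most $2M\sqrt\varepsilon$. The mean of $\Psi_n$ is thus at most $6\Gamma/n+12\Gamma\sqrt\varepsilon\log n$. With \eqref{eq:avg}, this proves \eqref{eq:info}.

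For $\sigma=\sqrt N\exp(-n^\mu)$ we have $\Gamma=\cO(n^\mu)$, so the right side of \eqref{eq:info} is $o(N^2)$. More noise can only reduce the information. The pixels are independent, so $\sum_{i,j}I(x(i,j);b)\le I(x;b)$. By Pinsker's inequality, pixel $(i,j)$ is recovered with probability at most $1/B+\sqrt{I(x(i,j);b)/2}$. Averaging over the pixels and using the concavity of the square root completes the proof.
\end{proof}

\section{Conclusion}

For images with $N^{o(1)}$ gray levels, one quadrant of the ADRT can be inverted exactly at the cost of the forward transform. The tolerated noise is within a factor $N^{o(1)}$ of the best possible for all four quadrants (Thm.~\ref{thm:main}). For $B\le N$, the single-quadrant $\ell^1$ threshold is determined up to a constant in the exponent, and including the constant as $B\to\infty$ (Thm.~\ref{thm:sharp}).

Two gaps remain for quantized images. For fixed $B$, the Gaussian noise threshold for exact recovery from the full ADRT lies between $\sqrt N\exp(-\cO(n^{1/3}))$ and $\sqrt N\exp(-n^{1/5-o(1)})$. When $B$ is a power of $N$, we do not know the optimal exponent for two or more quadrants.

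\end{document}
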